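# Which Sufficient Representations Survive Stochastic Interpolation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient representation $R(X)$ carries all the information that the data $X$ hold about a label $Y$. Stochastic interpolation adds Gaussian noise to $X$, and we ask when the same encoder stays sufficient along the whole path. Under this condition the label can steer a generator through $R$ alone, with no separate latent stage. We give a complete answer for scalar encoders and arbitrary data with subexponential tails. The label must depend on the data through a linear form, a positive semidefinite quadratic form, or a difference of squared distances to two subspaces, and all of these occur. Thus $x_1^2+2x_2^2$ and $x_1^2-x_2^2$ survive for suitable data, while $x_1^2-2x_2^2$ survives for no informative label. In any latent dimension, the minimal surviving representation is a polynomial map. With three linearly independent classes, only linear and radial scalar statistics remain, even if the encoder is retrained at every noise level.

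## 1 Introduction

Conditional generative modeling is difficult when labeled pairs $(X,Y)$ are scarce and $X\in\mathbb R^d$ is high-dimensional. The RepG method of Liu, Jiao and Huang (2026) addresses this with a fixed encoder $R:\mathbb R^d\to\mathbb R^k$ satisfying $Y\perp\!\!\!\perp X\mid R(X)$. It runs two stochastic interpolations. The first generates $R$ given $Y$ and uses the labels. The second generates $X$ given $R$ and needs none.

One might expect a single interpolation to be enough. The unconditional velocity field can be learned from unlabeled data, and the labels can be used to fit a $k$-dimensional classifier on top of $R$ that guides the sampler, as in Dhariwal and Nichol (2021). This recovers the true conditional velocity when $R$ remains sufficient for the *noisy* data at every level. We call such a representation *persistent*, and we ask which representations have this property.

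The closest statistical results concern measurement error. Extending Carroll and Li (1992), Li and Yin (2007) showed that a linear sufficient reduction of Gaussian predictors survives Gaussian error after a linear adjustment. They left nonlinear reductions as an open problem. Hamzi and Owhadi (2026) characterized the centered Gaussian families for which the squared coordinates stay sufficient over an open set of diagonal noise covariances. These exact results assume Gaussian data and prescribe the form of the statistic. We do neither.

The closest analytic results concern the Matzoh ball soup problem, which asks when a solution of the heat equation has time-invariant level surfaces (Alessandrini, 1990; Sakaguchi, 1999; Magnanini and Marini, 2016). Persistence poses this question for the ratio of two unknown solutions. The ratio satisfies an equation with an unknown time-dependent drift, and the answer is different.

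We prove four main results.

1. In every latent dimension there is a minimal persistent representation, and it is polynomial (Theorem 1).
2. We classify the persistent scalar representations (Theorem 2). Equivalently, we find all statistics through which the likelihood ratio of two signal distributions can factor at every signal-to-noise ratio.
3. The same list applies when the encoder receives the raw interpolant under the linear schedule. It does not apply under a variance-preserving schedule (Theorem 3).
4. For three or more linearly independent classes, retraining a scalar encoder at each level permits only linear and radial statistics (Theorem 4). This answers the question of Li and Yin in the case of scalar reductions that must work over a range of isotropic error variances.

Section 2 defines persistence and reduces it to polynomials. Section 3 states the classification, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

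**Notation.** We write $|x|$ for the Euclidean norm and $\varphi_s$ for the $\mathcal N(0,sI)$ density. Projections are orthogonal. Two vectors are *parallel* if they are linearly dependent. "Almost everywhere" (a.e.) refers to Lebesgue measure.

## 2 Persistent sufficiency

### 2.1 Guidance through a frozen representation

Let $Y$ take values in a Euclidean space, and let $Z\sim\mathcal N(0,I_d)$ be independent of $(X,Y)$. The interpolant is $X_t=a_tZ+b_tX$. The schedule is $C^1$, with $a_0=b_1=1$, $a_1=b_0=0$, and $\dot a_t<0<\dot b_t$ on $(0,1)$. On the scale of the clean data, the interpolant becomes
$$X_t/b_t=X^s:=X+\sqrt s\,Z,\qquad s=a_t^2/b_t^2.$$

**Definition 1.** A Borel map $R:\mathbb R^d\to\mathbb R^k$ is *sufficient at level $s$* if $Y\perp\!\!\!\perp X^s\mid R(X^s)$. It is *persistent* if it is sufficient at every level $s>0$.

Let $p_t$ be the density of $X_t$. By Tweedie's formula, the conditional and unconditional velocity fields satisfy
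$$v^*(t,x;y)=v^*(t,x)+a_t^2\,\partial_t\log(b_t/a_t)\;\nabla_x\log\frac{p_t(x\mid y)}{p_t(x)}.$$
By the factorization criterion, $R$ is persistent exactly when the density ratio in this formula depends on $x$ only through $R(x/b_t)$.

For bounded measurable $f$, define the posterior mean
$$h_f(s,x)=\mathbb E[f(Y)\mid X^s=x]=\frac{\mathbb E[f(Y)\varphi_s(x-X)]}{\mathbb E[\varphi_s(x-X)]}.$$
It is real-analytic on $(0,\infty)\times\mathbb R^d$. Sufficiency at level $s$ means that every $h_f(s,\cdot)$ is a.e. a Borel function of $R$.

### 2.2 Reduction to polynomials

We use the tail condition that Liu, Jiao and Huang place on $X$. No density is required.

**Assumption 1.** $\mathbb E\exp(c|X|)<\infty$ for some $c>0$.

Dimension has no meaning for arbitrary Borel encoders, since $\mathbb R^d$ embeds measurably in $\mathbb R$. The following weak condition covers both ReLU and smooth networks.

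**Definition 2.** An encoder is *regular* if it is $C^1$ on some open ball, or if it is scalar and Lipschitz on some open ball.

**Theorem 1.** *Suppose Assumption 1 holds. There is a polynomial map $\Pi:\mathbb R^d\to\mathbb R^N$ such that $\Pi(x)=\Pi(x')$ if and only if $h_f(s,x)=h_f(s,x')$ for all $f$ and $s$. For every Borel encoder $R$, the following are equivalent.*

*(a) $R$ is persistent.*

*(b) $R$ is sufficient on a set of levels with an accumulation point in $(0,\infty]$.*

*(c) $\Pi$ is a.e. a Borel function of $R$.*

*Moreover, $Y\perp\!\!\!\perp X\mid\Pi(X)$, and every regular persistent encoder has $k\ge\max_x\operatorname{rank}D\Pi(x)$.*

Hence an encoder that is not persistent loses information at all levels outside a set that can accumulate only at zero. Restricting guidance to a short time window cannot make it exact.

## 3 Theoretical results for scalar representations

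### 3.1 Classification

The following is our main result.

**Theorem 2.** *Suppose Assumption 1 holds and $Y$ is not independent of $X$. Let $\mu=\mathbb EX$. If a regular scalar encoder $R$ is persistent, then there is a persistent polynomial $Q$ that is a.e. a function of $R$, satisfies $Y\perp\!\!\!\perp X\mid Q(X)$, and has one of the following forms:*

*(a) $Q(x)=\theta^\top x$;*

*(b) $Q(x)=(x-\mu)^\top A(x-\mu)$ with $A$ positive semidefinite;*

*(c) $Q(x)=(x-\mu)^\top A(x-\mu)$ with $A=P_1-P_0$ for two projections $P_0,P_1$.*

*Conversely, every nonconstant function of these forms is persistent for some model with a binary label that is not independent of $X$.*

In the language of signal detection, these are a matched filter, a weighted energy detector, and a nearest-subspace classifier. The projections in (c) need not commute. By a classical criterion (Davis, 1958), a symmetric matrix is a difference of two projections exactly when its spectrum lies in $[-1,1]$ and the eigenvalues $\ell$ and $-\ell$ have equal multiplicity for each $0<\ell<1$. Our proof derives this spectral condition directly.

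Persistence also constrains the data. The proposition below shows that the link between $Q$ and the label can be nonparametric only in the linear and radial cases.

**Proposition 1.** *In Theorem 2, let $Y\in\{0,1\}$ and $\mu=0$. Let $P$ be the projection onto the span of $\theta$ or the range of $A$.*

*(i) In cases (a) and (b), $(I-P)X$ is independent of $(PX,Y)$.*

*(ii) If $A$ is a multiple of $P$, then $PX$ is spherically symmetric in each class.*

*(iii) If $A$ is positive semidefinite with two distinct positive eigenvalues, then $PX$ has class densities $(c_i+c_i'Q)\varphi_{\sigma^2}$ on the range of $P$, with a common $\sigma^2>0$.*

*(iv) If $A$ is indefinite, then $\mathbb P(Y=1\mid X^s=x)=c_1+c_2\tanh\{c_3Q(x)+c_4\}$, with constants depending on $s$.*

*In cases (a) and (b), the applicable conditions among (i)–(iii) are also sufficient for persistence.*

### 3.2 The role of the schedule

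One may also apply the encoder to $X_t$ without dividing by $b_t$. The answer then depends on the schedule.

**Theorem 3.** *(a) Suppose Assumption 1 holds, $Y$ is not independent of $X$, and $(1-a_t)/b_t^2\to\infty$ as $t\downarrow0$. If a regular scalar $R$ satisfies $Y\perp\!\!\!\perp X_t\mid R(X_t)$ for all $t\in(0,1)$, then so does one of the functions listed in Theorem 2, with $\mu$ replaced by $0$.*

*(b) Suppose $a_t^2+b_t^2=1$. Let $H$ be a nonconstant homogeneous polynomial such that $R=e^{-\Delta/2}H$ is bounded below. Then there is a binary model satisfying Assumption 1 in which $R(X_t)$ is minimal sufficient for all $t\in(0,1)$.*

Part (a) covers the linear schedule $a_t=1-t$, $b_t=t$ used in the MNIST experiments for RepG. Part (b) includes $R(x)=\sum_i(x_i^4-6x_i^2+3)$, so the condition on the schedule in (a) cannot be dropped.

### 3.3 Encoders that depend on the noise level

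For a binary label, retraining at each level always succeeds, because the posterior probability is itself a scalar sufficient statistic. A third class changes this. The next result needs no tail assumption.

**Theorem 4.** *Suppose the variables $\mathbb E[f(Y)\mid X]$, for bounded $f$, span a space of dimension at least three. Suppose that for each $s$ in a set with an accumulation point in $(0,\infty)$, some regular scalar encoder $R_s$ is sufficient at level $s$. Then at every level $s>0$, a statistic of the form*
$$\theta_s^\top x\qquad\text{or}\qquad|P_s(x-c_s)|^2$$
*is sufficient, where $P_s$ is a projection. If $X$ has an a.e. positive density, the same holds at $s=0$.*

The dimension condition holds whenever three classes have linearly independent distributions. The theorem covers, for example, a frozen encoder applied after a denoiser, provided the composition is regular.

## 4 Examples

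### 4.1 Persistent encoders

Let $\nu_0,\nu_1$ be the laws of two equally likely classes, and let $\Lambda=(\nu_1*\varphi_s)/(\nu_0*\varphi_s)$. After translation by $\mu$, the following models prove the converse in Theorem 2. Here $C_s$ does not depend on $x$.

| Case | $\nu_0$ | $\nu_1$ | $\Lambda(s,x)$ |
|---|---|---|---|
| (a) | $\mathcal N(-\theta,I)$ | $\mathcal N(\theta,I)$ | $\exp\{2\theta^\top x/(1+s)\}$ |
| (b) | $\mathcal N(0,I)$ | density $\dfrac{1+x^\top Ax}{1+\operatorname{tr}A}\varphi_1(x)$ | $C_s+\dfrac{x^\top Ax}{(1+s)^2(1+\operatorname{tr}A)}$ |
| (c) | $\mathcal N(0,I+P_0)$ | $\mathcal N(0,I+P_1)$ | $C_s\exp\dfrac{x^\top(P_1-P_0)x}{2(1+s)(2+s)}$ |

Row (b) holds because, under $\nu_0$, the law of $X$ given $X^s=x$ is $\mathcal N(x/(1+s),\,sI/(1+s))$. Row (c) uses
$$\{(1+s)I+P\}^{-1}=\frac{I}{1+s}-\frac{P}{(1+s)(2+s)}.$$

### 4.2 Encoders that fail

The encoder $2x_1^2+x_2^2-x_3^2$ is persistent for suitable data, since half of its matrix has eigenvalues $1,\pm\frac12$. The encoders $x_1^2+2x_2^2-2x_3^2$, $x_1^2-2x_2^2$ and $x_1^2+x_2$ are persistent for no informative label under Assumption 1.

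The loss of compression can be total. Take $\nu_0=\mathcal N(0,I)$ and $\nu_1=\mathcal N(0,\operatorname{diag}(\sigma_i^2))$, with the $\sigma_i^2$ distinct and different from $1$. Then
$$\log\Lambda(s,x)=C_s+\frac12\sum_{i=1}^d\Big(\frac1{1+s}-\frac1{\sigma_i^2+s}\Big)x_i^2 .$$
The coefficients are linearly independent functions of $s$, so $\Pi$ is equivalent to $(x_1^2,\dots,x_d^2)$. The RepG factorization is exact here with $k=1$, while exact guidance through a frozen regular encoder requires $k\ge d$.

## 5 Conclusion

Sufficiency survives stochastic interpolation only in special cases, and for scalar encoders these form three explicit families. This gives a reason for the two-stage design of RepG, which applies its encoder only to clean data.

Our results concern exact velocity fields at the population level. They do not bound the error in the terminal distribution of an inexact sampler. It remains open to classify the polynomial maps of Theorem 1 in higher rank, to remove Assumption 1 from Theorem 2, and to treat the schedules not covered by Theorem 3.

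## Appendix: Proofs

### A.1 Auxiliary results

We use three classical theorems.

**(F1)** (Gordan and Noether; see Schinzel, 2000, Section 1.2.) A subfield of $\mathbb R(x_1,\dots,x_d)$ of transcendence degree one over $\mathbb R$ that contains a nonconstant polynomial equals $\mathbb R(Q)$ for a polynomial $Q$. Every polynomial in this field is a polynomial in $Q$. By the Jacobian criterion, this applies to the field generated by polynomials, not all constant, with pairwise parallel gradients.

**(F2)** (Segre, 1938.) A connected hypersurface of $\mathbb R^d$ with constant principal curvatures is an open part of a hyperplane, a sphere, or a spherical cylinder.

**(F3)** (Nevanlinna, 1932; see Laine, 1993.) A locally injective meromorphic function on $\mathbb C$ of finite order $\rho$ has a polynomial Schwarzian derivative. This polynomial is zero or has degree $2\rho-2$. We need this only for Proposition 1(iii).

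If $u>0$ and $\tilde u$ solve the heat equation $\partial_su=\frac12\Delta u$, then $h=\tilde u/u$ satisfies
$$\partial_sh=\tfrac12\Delta h+\nabla\log u\cdot\nabla h.\tag{A.1}$$

**Lemma 1.** *If a real-analytic map $G$ on $\mathbb R^d$ is a.e. a function of a regular encoder $R:\mathbb R^d\to\mathbb R^k$, then $\operatorname{rank}DG\le k$ everywhere.*

*Proof.* In the $C^1$ case, $R$ has constant rank $j\le k$ on some open set. In suitable local $C^1$ coordinates it depends on only $j$ of them. The same is true of $G$ a.e., and hence throughout that neighborhood by continuity. The minors of $DG$ of order $k+1$ therefore vanish on an open set, and so everywhere.

In the Lipschitz case, suppose $DG$ has rank at least two somewhere, and hence a.e. Within a full-measure subset of the ball, each level set of $R$ then lies in countably many submanifolds of codimension two. The coarea formula gives $\nabla R=0$ a.e. on the ball. So $R$ and $G$ are constant there, a contradiction. ∎

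**Lemma 2.** *If $\nu$ has finite moments and $u=\nu*\varphi_s$, then $|\partial^\alpha u(x)|\le C(1+|x|)^{|\alpha|}u(x)$, where $C$ depends on $\alpha$, $s$ and $\nu$.*

*Proof.* We have $|\partial^\alpha\varphi_s(z)|\le C(1+|z|)^{|\alpha|}\varphi_s(z)$. For $X\sim\nu$, the variables $(1+|x-X|)^{|\alpha|}$ and $\varphi_s(x-X)$ are oppositely monotone in $|x-X|$. The mean of their product is thus at most the product of their means. ∎

For $|\alpha|=1$ this is the score bound of Polyanskiy and Wu (2016).

### A.2 Proof of Theorem 1

With $\lambda=1/s$,
$$h_f=\frac{\mathbb E[f(Y)\exp\{\lambda(x^\top X-|X|^2/2)\}]}{\mathbb E\exp\{\lambda(x^\top X-|X|^2/2)\}}.$$
The exponent is at most $\lambda|x|^2/2$ and $X$ has all moments, so this is smooth in $(\lambda,x)\in[0,\infty)\times\mathbb R^d$. Its $j$th Taylor coefficient at $\lambda=0$ is a polynomial $Q_{f,j}(x)$ of degree at most $j$.

Suppose $Q_{f,j}(x)=Q_{f,j}(x')$ for all $j$. Let $(X',Y')$ be an independent copy of $(X,Y)$, and put $V=f(Y)-f(Y')$ and $W=(|X-x|^2+|X'-x'|^2)^{1/2}$. Then
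$$h_f(s,x)-h_f(s,x')=\mathbb E[Ve^{-\lambda W^2/2}]\big/\mathbb E[e^{-\lambda W^2/2}],$$
so $\mathbb E[VW^{2j}]=0$ for all $j$. We now argue as in Hardy's criterion for the moment problem. By Assumption 1, $\tau\mapsto\mathbb E[V\cos(\tau W)]$ is analytic in a strip around $\mathbb R$. All its derivatives vanish at zero, so it vanishes identically. Averaging over $\tau\sim\mathcal N(0,\lambda)$ gives $h_f(s,x)=h_f(s,x')$ for every $s$. The reverse implication is immediate.

By Hilbert's basis theorem, finitely many of the polynomials $Q_{f,j}(x)-Q_{f,j}(x')$ generate the ideal of all of them. Let $\Pi$ list the corresponding $Q_{f,j}$. This proves the first assertion.

If a continuous function $g$ is constant on the fibers of a continuous map $G$ from $\mathbb R^d$ to a metric space, then $g$ is a Borel function of $G$. Indeed, each set $G(\{g\le c\})$ is $\sigma$-compact. Hence every $h_f(s,\cdot)$ is a Borel function of $\Pi$, and (c) implies (a). Clearly (a) implies (b).

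Assume (b), and choose distinct sufficient levels $s_n$ converging in $(0,\infty]$. Let $G$ list the functions $h_f(s_n,\cdot)$ for all $n$ and for the finitely many $f$ used in $\Pi$. It is a.e. a Borel function of $R$. If $G(x)=G(x')$, then the zeros of $\lambda\mapsto h_f(1/\lambda,x)-h_f(1/\lambda,x')$ accumulate in $[0,\infty)$. This function is analytic for $\lambda>0$ and smooth up to zero, so its Taylor series at zero vanishes. Thus $\Pi(x)=\Pi(x')$, which proves (c).

Finally, write the Gaussian kernel as a mixture of indicators of balls. Then $h_f(s,x)$ is a weighted mean of the averages of $\mathbb E[f(Y)\mid X]$ over balls centered at $x$. For $x$ in the support of $X$, the weights concentrate on small radii as $s\downarrow0$. Besicovitch's differentiation theorem gives $h_f(s,X)\to\mathbb E[f(Y)\mid X]$ almost surely, so $\Pi(X)$ is sufficient. The rank bound is Lemma 1. ∎

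### A.3 Proof of Theorem 2

Each $Q_{f,j}$ is a function of $\Pi$, and hence a.e. of $R$. By Lemma 1,
$$\text{the polynomials }Q_{f,j}\text{ have pairwise parallel gradients.}\tag{A.2}$$
They are not all constant, since Gaussian convolution is injective and $Y$ is not independent of $X$. Let $Q$ be given by (F1). It is a rational function of finitely many $Q_{f,j}$, and so is a.e. a function of $R$. Since $\Pi$ is a function of $Q$, Theorem 1 shows that $Q$ is persistent and that $Q(X)$ is sufficient. It remains to identify $Q$ up to an affine change of its values. For this we use only (A.2).

Choose an event $\{Y\in B\}$ such that the laws $\nu_1$ and $\nu_0$ of $X$, given this event and its complement, are different. Let $\mathbb E_i$ denote expectation under $\nu_i$, and put $u_i=\nu_i*\varphi_s$. The ratio $\Lambda=u_1/u_0$ is a constant multiple of $h_f/(1-h_f)$ for $f=1_B$. Therefore
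$$\Lambda(s,x)=F(s,Q(x))\quad\text{for all }s\text{ and }x,$$
where $F(s,\cdot)$ is positive and nonconstant for every $s$. The function $F$ is analytic near $(s,r)$ whenever $Q$ takes the value $r$ at a point with $\nabla Q\ne0$. The Taylor coefficients $L_j$ of $\Lambda$ at $\lambda=0$ are polynomials in $Q$, of degree at most $j$ in $x$. Let $n=\deg Q$, and let $Q_i$ be the homogeneous part of $Q$ of degree $i$.

**Step 1: Expansion at high noise.** Put
$$H_j(z)=(\mathbb E_1-\mathbb E_0)(z^\top X)^j/j!,\qquad\widetilde H_j=e^{-\Delta/2}H_j.$$
By Assumption 1 the laws $\nu_i$ are determined by their moments, so there is a least $m\ge1$ with $H_m\neq0$. We have $\Lambda(\epsilon^{-2},z/\epsilon)=N_1/N_0$, where $N_i=\mathbb E_i\exp(\epsilon z^\top X-\epsilon^2|X|^2/2)$. The coefficient of $\epsilon^j$ in $N_1-N_0$ is $\widetilde H_j$. Hence, locally in $C^1$ with respect to $z$,
$$\Lambda(\epsilon^{-2},z/\epsilon)=1+\epsilon^m\widetilde H_m+\epsilon^{m+1}\{\widetilde H_{m+1}-(z^\top\mathbb E_0X)\widetilde H_m\}+O(\epsilon^{m+2}).\tag{A.3}$$

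As a formal series, the left side is $\sum_j\epsilon^{2j}L_j(z/\epsilon)$. So the degree-$i$ part of $L_j$ equals the degree-$i$ part of the coefficient of $\epsilon^{2j-i}$. In particular:

- $L_m$ has leading part $H_m$. Thus $n$ divides $m$, and $H_m=cQ_n^{m/n}$ with $c\ne0$.
- If $m\ge2$, then $L_{m-1}$ has degree at most $m-2$, and its part of that degree is $-\frac12\Delta H_m$.

**Step 2: The degree is at most two.** Suppose $n\ge3$. Then $n$ does not divide $m-2$, so $\Delta H_m=0$. A nonzero harmonic polynomial vanishing at the origin is positive somewhere. Take the largest ball in $\{H_m>0\}$ centered at such a point. Hopf's lemma gives a zero $z_0$ on its boundary with $\nabla H_m(z_0)\ne0$. It follows that $Q_n(z_0)=0$ and $\nabla Q_n(z_0)\ne0$.

Fix $r\in\mathbb R$. As $\rho\to\infty$, the polynomials $\rho^{-n}\{Q(\rho z)-r\}$ converge to $Q_n$ locally in $C^1$. Hence there are points $x_\rho=\rho(z_0+o(1))$ with $Q(x_\rho)=r$ and $|\nabla Q(x_\rho)|\asymp\rho^{n-1}$. Lemma 2 gives
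$$|\partial_r\log F(s,r)|\,|\nabla Q(x_\rho)|=|\nabla\log\Lambda(s,x_\rho)|=O(\rho).$$
Since $n\ge3$, this forces $\partial_rF(s,r)=0$ for every $r$, a contradiction. So $n\le2$, and $n=1$ is case (a).

**Step 3: A quadratic $Q$ is centered at the mean.** Let $n=2$, and translate so that $\mu=0$. Since $m$ is even, the two classes have the same mean, so $\mathbb E_0X=0$. The polynomial $L_{m+1}$ is a polynomial in $Q$ of degree at most $m+1$ in $x$. Its part of the odd degree $m+1$ must vanish, and this part is $H_{m+1}$.

The coefficient of $\epsilon^{m+1}$ in (A.3) is therefore zero, and so is the degree-$(m-1)$ part of $L_m$. That part equals $c(m/2)Q_2^{m/2-1}Q_1$, so $Q_1=0$. We may now write $Q=\frac12x^\top Ax$ with $A$ symmetric. If $A$ is semidefinite, we are in case (b).

**Step 4: Differential identities.** This step holds for every symmetric $A$. Dots and primes denote derivatives in $s$ and $r$, and functions of $r$ are evaluated at $r=Q(x)$. Define
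$$K=(Ax)^\top\nabla,\qquad J_j=x^\top A^jx,\qquad\Delta_j=\operatorname{tr}(A^j\nabla^2).$$
Then $KQ=J_2$, $KJ_j=2J_{j+1}$ and $K\Delta_j=\Delta_jK-2\Delta_{j+1}$. Wherever $F$ is analytic and $F'\neq0$, put
$$\eta=|F'|^{-1/2},\qquad\beta=\frac{\eta''}{\eta},\qquad\psi=\frac{\dot F}{F'}-\frac12\operatorname{tr}A,\qquad w=\frac{u_0}{\eta}.$$
Equation (A.1) for $\Lambda$ reads
$$K\log u_0=\psi-\frac{F''}{2F'}J_2,\qquad\text{that is,}\qquad Kw=\psi w.\tag{A.4}$$
Substitute $u_0=\eta w$ into the heat equation. Since $2(\dot F/F')\eta'/\eta-2\dot\eta/\eta=\psi'$, we get
$$\frac{2\dot w}{w}=\frac{\Delta w}{w}+\psi'+\beta J_2.\tag{A.5}$$
The commutation rule and (A.4) give
$$K\frac{\Delta_jw}{w}=2\psi'(A^{j+1}x)^\top\nabla\log w+\psi''J_{j+2}+\psi'\operatorname{tr}A^{j+1}-2\frac{\Delta_{j+1}w}{w}.\tag{A.6}$$
Apply $K$ to (A.5), using $K(\dot w/w)=\dot\psi$ and (A.6) with $j=0$. The result is
$$\frac{\Delta_1w}{w}=\gamma+\psi''J_2+\beta J_3+\frac12\beta'J_2^2,\qquad\gamma=\psi\psi'+\frac12\psi'\operatorname{tr}A-\dot\psi.\tag{A.7}$$

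**Step 5: Growth along level sets.** Let $A$ be indefinite. Then $F$ is analytic on $(0,\infty)\times\mathbb R$. Each level set $\{Q=r\}$ contains an unbounded sequence in the range of $A$, and along it $J_2\asymp|x|^2$.

Fix $(s,r)$ with $F'(s,r)\neq0$. On this level set, Lemma 2 gives $\partial^\alpha w/w=O((1+|x|)^{|\alpha|})$. Every term of (A.7) other than $\frac12\beta'J_2^2$ is thus $O(|x|^2)$ at infinity, so $\beta'(s,r)=0$.

Fix $s$ and an interval on which $F'\ne0$. There $\beta$ is constant, and $\eta$ and $F\eta$ solve $\zeta''=\beta\zeta$ with Wronskian $\pm1$. Extend them to solutions $\eta_0,\eta_1$ on $\mathbb R$. By analyticity, $\eta_1=F\eta_0$ everywhere. The two solutions have no common zero and $0<F<\infty$, so neither vanishes.

Two independent solutions without zeros exist only if $\beta>0$, and positive solutions are nonnegative combinations of $e^{\pm\sqrt\beta r}$. Consequently $F'=\pm\eta_0^{-2}$ never vanishes, $\eta=\eta_0$, and $|\eta'/\eta|\le\sqrt\beta$. This holds for every $s$, so the identities of Step 4 hold everywhere.

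Now apply $K$ to (A.7). By (A.6), the left side is $O(|x|^2)$ on each level set. The right side is $\psi'''J_2^2+O(|x|^2)$, so $\psi'''=0$. Also, $\psi=K\log u_0-(\eta'/\eta)J_2=O(1+|x|^2)$ on all of $\mathbb R^d$. Along an eigenvector with nonzero eigenvalue we have $|Q|\asymp|x|^2$, so $\psi$ is affine in $r$. Evaluating (A.4) at $x=0$ gives $\psi(s,0)=0$. We have shown that, for all $s$,
$$F'\text{ has no zero on the range of }Q,\qquad\beta=\beta(s),\qquad\psi=\psi_1(s)\,r.\tag{A.8}$$

**Step 6: The spectrum.** Through (A.10), this step uses only Step 4 and (A.8). Fix $s$ and put $g=w\exp(-\psi_1|x|^2/4)>0$. Since $K|x|^2=4Q$, we have $Kg=0$, that is, $g(e^{\tau A}x)=g(x)$ for all real $\tau$. Moreover,
$$\frac{\Delta_1w}{w}=\frac{\Delta_1g}{g}+\frac{\psi_1}2\operatorname{tr}A+\frac{\psi_1^2}4J_1.$$
By (A.8), $\gamma$ is affine in $r$. So (A.7) becomes $\Delta_1g=(c_0-\omega J_1+\beta J_3)g$ for constants $c_0$ and $\omega$.

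For $\ell\in\mathbb R$, let $E_\ell=\ker(A-\ell I)$, of dimension $d_\ell\ge0$. Let $x_\ell$ be the component of $x$ in $E_\ell$, and let $D_\ell$ be the Laplacian in that component. Evaluating the last equation at $e^{\tau A}x$ gives
$$\sum_\ell\ell e^{-2\ell\tau}D_\ell g(x)=\Big\{c_0+\sum_\ell\ell(\beta\ell^2-\omega)e^{2\ell\tau}|x_\ell|^2\Big\}g(x).$$
Distinct exponentials in $\tau$ are linearly independent. Hence, for every $\ell\ne0$,
$$D_\ell g=(\omega-\beta\ell^2)|x_{-\ell}|^2g.\tag{A.9}$$
Computing $D_{-\ell}D_\ell g(0)$ in both orders yields
$$(\omega-\beta\ell^2)(d_\ell-d_{-\ell})=0.\tag{A.10}$$

Suppose a nonzero eigenvalue $\ell$ has $\omega-\beta\ell^2<0$. Then $d_{-\ell}=d_\ell\ge1$. Fixing $x_{-\ell}\ne0$ in (A.9) gives a positive solution of $D_\ell g=-cg$ on $E_\ell$, with $c>0$. For a test function $\chi$, multiply by $\chi^2/g$ and integrate by parts to get $c\int\chi^2\le\int|\nabla\chi|^2$. This fails when $\chi$ is dilated enough.

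Thus $\beta\ell^2\le\omega$ for every nonzero eigenvalue, and $\omega>0$ because $\beta>0$. The matrix $\sqrt{\beta/\omega}\,A$ has spectrum in $[-1,1]$. By (A.10), its nonzero eigenvalues in $(-1,1)$ come in pairs $\pm\sin\vartheta$. On the plane of such a pair, $\operatorname{diag}(\sin\vartheta,-\sin\vartheta)$ is the difference of the projections onto the lines at angles $\pi/4-\vartheta/2$ and $\pi/4+\vartheta/2$. Assigning the eigenspace of $1$ to $P_1$ and that of $-1$ to $P_0$ gives case (c).

The converse was shown in Section 4.1. ∎

### A.4 Proof of Proposition 1

Part (iv) follows from Step 5, because $F$ is a ratio of two independent nonnegative combinations of $e^{\pm\sqrt\beta r}$.

If $Q=\theta^\top x$, then (A.1) shows that $\theta^\top\nabla\log u_0$ is a function of $(s,Q)$. This holds where $F'\ne0$, and everywhere by continuity. If $A=P$, then (A.4) shows the same for $(Px)^\top\nabla\log u_0$. Integrating from $Px=0$ factors $u_0$ into a function of $Q$ times a function of $(I-P)x$. The density $u_1=Fu_0$ has the same second factor. Letting $s\downarrow0$ proves (i) and (ii) in these cases.

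Now let $A$ be positive semidefinite, with unit eigenvectors $e_1,e_2$ for distinct positive eigenvalues $\ell_1,\ell_2$. We establish (A.8) by complex analysis. Each $u_i(s,\cdot)$ is entire of order at most two. The function $z\mapsto\Lambda(s,ze_1)$ is even, so $F(s,\cdot)$ extends meromorphically to $\mathbb C$ with order at most one. The first identity in (A.4) extends with it.

Evaluate that identity on the two axes, where $J_2=2\ell_jr$, and subtract. Since $K\log u_0\to0$ at the origin, we get $rF''/F'\to0$ as $r\downarrow0$. Hence $F'(s,0)\ne0$ and $\psi(s,0)=0$.

For complex $r\ne0$, the quadric $\{Q=r\}$ is smooth and irreducible, and $J_2$ is not constant on it. Let $j$ be the order along this quadric of
$$\Omega=u_0^2F'=-u_1^2(1/F)'.$$
At generic points of the quadric, $(Q-r)K\Omega/\Omega=jJ_2$. By (A.4), the left side equals $2(Q-r)\psi$, which is a function of $Q$ alone. So $j=0$.

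Apply the first expression for $\Omega$ if $F(s,r)$ is finite, and the second otherwise. This shows that $F$ is locally injective at $r$, and that $u_0$ and $u_1$ do not both vanish on the whole quadric. So $F$ or $1/F$ is jointly holomorphic near $(s,r)$, and $\psi(s,\cdot)$ is entire.

The Schwarzian derivative of $F$ is $-2\beta$, so $\beta$ is constant in $r$ by (F3). On the complex axis $x=ze_1$, (A.4) becomes $\ell_1z\,\partial_z\Omega=2\psi\,\Omega$. Therefore $\Omega$ is entire and zero-free there, and it has order at most two. By Hadamard's factorization theorem, $\log\Omega$ is a polynomial of degree at most two in $z$. Thus $\psi$ is linear in $r$, and (A.8) holds.

Now (A.10) gives $\omega=\beta\ell_1^2=\beta\ell_2^2$. So $\beta=0$, and both $\eta$ and $F\eta$ are affine in $r$. Letting $\tau\to-\infty$ in $g(e^{\tau A}x)=g(x)$ shows that $g$ depends only on $(I-P)x$. Thus $u_i$ is the product of an affine function of $Q$, a common isotropic Gaussian density in $Px$, and a common function of $(I-P)x$. This proves (i).

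It also shows that, in class $i$, the characteristic function of $PX$ on the range of $P$ is $(1-\kappa_i\xi^\top A\xi)e^{-\sigma^2|\xi|^2/2}$. Here $\kappa_0\neq\kappa_1$, and $\sigma^2$ is a common real constant. Boundedness forces $\sigma^2>0$, and Fourier inversion gives (iii).

For the final assertion, independence and spherical symmetry are preserved by isotropic Gaussian noise. The model in (iii) is handled as in row (b) of Section 4.1. ∎

### A.5 Proof of Theorem 3

(a) Define $\Lambda$ and $m$ as in Section A.3. Expansion (A.3) uses only Assumption 1. With $\epsilon=b_t/a_t$, put
$$G_t(x)=\epsilon^{-m}\{\Lambda(\epsilon^{-2},x/b_t)-1\}.$$
By Lemma 1, the functions $x\mapsto h_f(a_t^2/b_t^2,x/b_t)$ have pairwise parallel gradients, over all $f$ and $t$. By (A.3) with $z=x/a_t$, we have $G_t\to\widetilde H_m$ locally in $C^1$ as $t\downarrow0$. So all these gradients are parallel to $\nabla\widetilde H_m$.

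The polynomial $\widetilde H_m$ has the parity of $m$, and the next coefficient in (A.3) has the opposite parity. Therefore
$$\tfrac12\{G_t(x)+(-1)^mG_t(-x)\}-\widetilde H_m(x)=\widetilde H_m(x/a_t)-\widetilde H_m(x)+O(b_t^2),$$
and the gradient of the left side is parallel to $\nabla\widetilde H_m$. Divide by $1/a_t-1$ and let $t\downarrow0$. By the condition on the schedule, the limit is $x^\top\nabla\widetilde H_m$, so its gradient is also parallel to $\nabla\widetilde H_m$.

By (F1), both $\widetilde H_m$ and $x^\top\nabla\widetilde H_m$ are polynomials in one polynomial $S$. The chain rule puts $x^\top\nabla S$ in $\mathbb R(S)$, and comparing degrees shows that it is affine in $S$. So $S$ is homogeneous after adding a constant.

The direction of $\nabla S$ is then unchanged by dilations. Hence every $\nabla h_f(s,x)$ is parallel to $\nabla S(x)$, and (A.2) holds. Section A.3 provides a persistent $Q$ of one of the three forms.

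If $Q$ is quadratic, then $A(cx-\mu)$ is parallel to $\nabla S(x)$ for every $c>0$, so $A\mu$ is parallel to $Ax$ for all $x$. Either $A\mu=0$, or $A$ has rank one and we may replace $Q$ by a linear form. In each case $Q$ is homogeneous, so $Q(X_t)$ and $Q(X_t/b_t)$ are equivalent.

(b) Let $\nu_0=\mathcal N(0,I)$ and $d\nu_1/d\nu_0=1+cR$, with $c>0$ small. This is a density because $R$ is a Hermite polynomial of mean zero that is bounded below. By Mehler's formula, the likelihood ratio of $X_t$ is $1+cb_t^{\deg H}R$. ∎

### A.6 Proof of Theorem 4

The reduction to (F2) follows the route used for the Matzoh ball soup problem. The additional point is that a third class eliminates the unknown drift. The case $d=1$ is trivial, so let $d\ge2$.

By Lemma 1 and analyticity in $s$, the gradients $\nabla h_f(s,\cdot)$ are pairwise parallel at every level. Fix $s_0>0$. Gaussian convolution is injective, so there are $f_1,f_2$ for which $1,h_{f_1},h_{f_2}$ are linearly independent at level $s_0$.

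Near a point $(s_0,x_0)$ with $\nabla h_{f_1}\ne0$, we can write $h_{f_2}=G(s,h_{f_1})$ with $G$ analytic. If $G''(s_0,\cdot)$ vanished identically, analyticity would contradict linear independence. After moving $x_0$, we may thus assume $G''\ne0$. Both functions solve (A.1) with the same drift, which gives
$$\dot G=\tfrac12G''\,|\nabla h_{f_1}|^2.$$

Let $h=h_{f_1}(s_0,\cdot)$. Near $x_0$, $|\nabla h|$ is a function of $h$. So a reparametrization of $h$ solves the eikonal equation, and the gradient lines are straight. Let $M$ be a small connected piece of the level surface through $x_0$, with unit normal $\mathbf n$. For $z\in M$ and small $\tau$,
$$\nabla h(z+\tau\mathbf n(z))=\chi(\tau)\mathbf n(z),\qquad\chi(\tau):=\mathbf n(x_0)^\top\nabla h(x_0+\tau\mathbf n(x_0)).$$
By analyticity this holds for all real $\tau$. Differentiating along a principal direction $e$ with curvature $\kappa$ gives $(1-\tau\kappa)\nabla^2h\,e=-\kappa\chi(\tau)e$.

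Every nonzero principal curvature therefore satisfies $\chi(1/\kappa)=0$. The function $\chi$ is analytic with $\chi(0)\ne0$, so it has countably many zeros. The ordered principal curvatures are continuous, and hence constant on $M$.

By (F2), near $x_0$ the gradient of $h$ is parallel to that of a polynomial $S_{s_0}$ which is either linear or of the form $|P(x-c)|^2$ with $\operatorname{rank}P\ge2$. By analyticity this holds everywhere, and for every $h_f(s_0,\cdot)$. The regular level sets of $S_{s_0}$ are connected, so $S_{s_0}$ is sufficient at level $s_0$.

For the last assertion, normalize $S_s=\alpha|Px|^2+\theta^\top x$ with $P\theta=\theta$, $\operatorname{rank}P\ge2$ and $\alpha^2+|\theta|^2=1$. This family is compact, so $S_s\to S_0$ along some sequence $s\downarrow0$. When $X$ has an a.e. positive density, $h_f(s,\cdot)$ converges boundedly a.e. to $\mathbb E[f(Y)\mid X=\cdot\,]$. The equations $\partial_iS_s\,\partial_jh_f=\partial_jS_s\,\partial_ih_f$ pass to the limit in the sense of distributions. The regular level sets of $S_0$ are connected, so the limit is a.e. a function of $S_0$. ∎

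## References

Alessandrini, G. (1990). Matzoh ball soup: a symmetry result for the heat equation. *J. Analyse Math.*, 54:229–236.

Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *J. Amer. Statist. Assoc.*, 87:1040–1050.

Davis, C. (1958). Separation of two linear subspaces. *Acta Sci. Math. (Szeged)*, 19:172–187.

Dhariwal, P. and Nichol, A. (2021). Diffusion models beat GANs on image synthesis. *Advances in Neural Information Processing Systems*, 34.

Hamzi, B. and Owhadi, H. (2026). Stochastic kernel mode decomposition: information, uncertainty, and conditional regime inference. arXiv:2611.16874.

Laine, I. (1993). *Nevanlinna Theory and Complex Differential Equations*. De Gruyter.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. *Ann. Statist.*, 35:2143–2172.

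Liu, C., Jiao, Y. and Huang, J. (2026). Semi-supervised conditional generative learning through stochastic interpolation and sufficient representations. arXiv:2607.16725.

Magnanini, R. and Marini, M. (2016). The Matzoh ball soup problem: a complete characterization. *Nonlinear Anal.*, 131:170–181.

Nevanlinna, R. (1932). Über Riemannsche Flächen mit endlich vielen Windungspunkten. *Acta Math.*, 58:295–373.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 62:3992–4002.

Sakaguchi, S. (1999). When are the spatial level surfaces of solutions of diffusion equations invariant with respect to the time variable? *J. Analyse Math.*, 78:219–243.

Schinzel, A. (2000). *Polynomials with Special Regard to Reducibility*. Cambridge University Press.

Segre, B. (1938). Famiglie di ipersuperficie isoparametriche negli spazi euclidei ad un qualunque numero di dimensioni. *Atti Accad. Naz. Lincei Rend.*, 27:203–207.
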